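\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{E_{\mathrm{code}}}
\newcommand{\Eg}{E_{\mathrm{guess}}}

\begin{document}

\title{How Many Queries Does It Take to Turn Code Lengths into Codewords or Guesses?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumar et al.\ showed that asymptotically optimal solutions of Campbell's coding, Ar{\i}kan's guessing, memoryless guessing and two tasks partitioning problems can be converted into one another. Some of their conversions sort the whole alphabet. We determine how far this can be improved by black-box conversions, which must work for a finite-alphabet memoryless source of full support under every relabelling of its sequences. For every positive moment, we find the exact coding and guessing exponents attainable from Campbell's code lengths with $2^{n\sigma}$ bits of stored advice and $2^{n\tau}$ queries per evaluation. For a non-uniform source, with subexponential advice, queries and number of keys, the equivalence splits into exactly three strictly ordered classes. The main tool is a birthday bound that allows adaptive queries. It shows that the classical space lower bound for perfect hashing from a universe of $N$ points into $R$ cells keeps its leading constant when each evaluation may make $o(N/R)$ membership queries.
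\end{abstract}

\section{Introduction}
The R\'enyi entropy of order $\alpha$ of a distribution $P$ on a finite set $\X$ is
\[
H_\alpha(P):=\frac{1}{1-\alpha}\log\sum\nolimits_{x\in\X}P(x)^\alpha ,
\]
with logarithms to base 2. For $\alpha=1/(1+\rho)$, it governs the $\rho$-th moment in Campbell's source coding \cite{Campbell}, Ar{\i}kan's guessing \cite{Arikan}, the memoryless guessing of Huleihel et al.\ \cite{Huleihel}, and the tasks partitioning of Bunte and Lapidoth \cite{Bunte}. Hanawal and Sundaresan \cite{HS} gave direct conversions between length functions and guessing functions, and Bracher et al.\ \cite{BHL} related guessing to tasks partitioning. Kumar et al.\ \cite{Kumar} added an ordered tasks problem. They proved that, when the number of keys is subexponential, an asymptotically optimal solution of any one of the five problems leads to one for each of the others.

These conversions differ greatly in effort. To get the code length of a sequence from a guessing function, one reads a single value. To get its position in a guessing order from a length function, one reads and sorts all $|\X|^n$ values. We ask how much of this asymmetry is unavoidable.

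Related questions have been studied for a single set $S$. Goldberg and Sipser \cite{GS} and Trevisan et al.\ \cite{TVZ} compress the members of a sparse set by a logarithmic number of bits, using polynomially many membership tests. Wee \cite{Wee} proved a matching oracle lower bound for circuits. His bound restricts the decoder as well as the encoder, so it does not cover the weaker task of merely assigning distinct short labels. Without membership tests, that task is perfect hashing, whose space requirement was found by Mehlhorn \cite{Mehlhorn} and by Fredman and Koml\'os \cite{FK}; see \cite{Survey} for a recent survey. Golynski et al.\ \cite{GORR} found the trade-off between space and membership tests for rank and select, where the labels are prescribed. A conversion may choose its labels freely and may use both space and queries. We know of no earlier lower bound that covers this combination.

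\subsection{Our Contribution}
Let $\rho>0$, let $P$ have full support, and put $\ell:=\log|\X|$. We consider conversions that work for $n$ independent draws from $P$ under every relabelling of $\X^n$, as those of \cite{Kumar} do. A conversion may store $2^{n\sigma+o(n)}$ bits after unlimited preprocessing. It may then read $2^{n\tau+o(n)}$ values of the given solution for each value that it outputs. Here $\sigma,\tau\in[0,\ell]$. We prove the following.

\begin{itemize}
\item From Campbell's code lengths, the best normalized cumulant attainable by a prefix code is
\begin{equation}\label{eq:Ec}
\Ec(\sigma,\tau):=\max_Q\Big\{\max\big\{H(Q),\,\min\{2H(Q)-\sigma,\ \ell-\tau\}\big\}-\tfrac1\rho D(Q\|P)\Big\}.
\end{equation}
\item The best attainable by a guessing function is
\begin{equation}\label{eq:Eg}
\Eg(\sigma,\tau):=\max\Big\{H_\alpha(P),\ \ell-\tau-\tfrac1\rho\, e(\sigma)\Big\},\qquad e(\sigma):=\min_{Q:\,H(Q)\ge\sigma}D(Q\|P).
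\end{equation}
With subexponential advice, the $2^{n\ell}$ queries used in \cite{Kumar} can therefore be reduced without loss to $2^{n(\ell-H_\alpha(P))+o(n)}$, and no further.
\item For non-uniform $P$ and subexponential advice, queries and number of keys, the solutions fall into three strictly ordered classes. Guessing functions and ordered partitions are at the top, and prefix codes are in the middle. Length functions, memoryless guessing distributions and partitions are at the bottom.
\item The perfect hashing bound of \cite{Mehlhorn,FK} keeps its leading constant under $o(N/R)$ adaptive membership queries, and it can fail with $2N/R$ queries.
\end{itemize}

Section~\ref{sec:general} proves the lower bounds for a general labelling problem. Section~\ref{sec:problems} defines conversions and collects the known results that we use. Section~\ref{sec:exponents} establishes \eqref{eq:Ec} and \eqref{eq:Eg}, Section~\ref{sec:connection} derives the three classes, and Section~\ref{sec:summary} concludes.

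\section{A General Labelling Problem}\label{sec:general}
Let $U$ be a set of $N$ points and $S$ a uniformly random $K$-subset of $U$. The points of $S$ are called \emph{members}. A \emph{$T$-query tree} is a deterministic procedure that adaptively asks at most $T$ questions ``is $z\in S$?'' and outputs a label, whatever the answers are. Each point $x$ has its own tree, whose output is $h_S(x)$. We assume that the tree of $x\in U$ begins by asking about $x$, which costs at most one extra question. We write $[R]:=\{1,\dots,R\}$.

In the proofs we run several trees in succession, and call a point \emph{exposed} once its membership has been revealed. Given everything revealed so far, the unexposed members form a uniformly random subset, of known size, of the unexposed points.

\subsection{Distinct Labels}
Independent uniform labels from $[R]$ are distinct on $K$ points with probability
\[
\beta:=\prod\nolimits_{t=0}^{K-1}(1-t/R).
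\]
For $2\le K\le R$ we have $K^2/(4R)\le K(K-1)/(2R)\le\ln(1/\beta)\le K$.

\begin{theorem}\label{thm:birthday}
For every $\eta\in(0,1)$ there is an $\epsilon>0$ with the following property. If $1/\epsilon\le K\le R$ and $RT\le\epsilon N$, then any $T$-query trees with labels in $[R]$ satisfy
\[
\Pr[h_S\text{ is one-to-one on }S]\le\beta^{1-\eta}.
\]
\end{theorem}

The difficulty is that revealing one member can change the labels of many other points, so the labels already used need not remain likely. We condition on success and use exchangeability. This lets us treat every earlier member as if it were the one revealed last.

\begin{IEEEproof}
Fix $\xi\in(0,1/10)$, small in terms of $\eta$, and put $\delta:=\xi^2$ and $\theta:=\xi\delta^2$. We take $\epsilon\le\delta^2$ small in terms of $\xi$ and $\eta$.

List $S$ in uniformly random order as $X_1,\dots,X_K$, let $\nu$ be the law of this list, and run the trees in this order. Let $Z_t$ consist of $X_t$ and the questions and answers of its tree. Write $Z^t:=(Z_1,\dots,Z_t)$ and $J_t:=h_S(X_t)$. Let $V_t$ be the set of points unexposed after $Z^t$. Then $|V_t|\ge N-KT\ge(1-\epsilon)N$.

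\medskip\noindent\textit{Step 1: Few members see each other.}
A question is a \emph{hit} if it exposes a new member other than the one whose tree is running. There are at most $KT$ questions, and each is a hit with conditional probability at most $2K/N$.

Let $F(S)$ be the number of members that are asked about by the tree of some other member. If $x$ asks about $z$ and precedes $z$, then $z$ is exposed by a hit. Hence either the order or its reverse produces at least $F(S)/2$ hits. With $q:=\lceil\theta K/2\rceil$ and $\epsilon$ small,
\begin{equation}\label{eq:prune}
\Pr[F(S)>\theta K]\le2\binom{KT}{q}\Big(\frac{2K}{N}\Big)^q\le2\Big(\frac{4e\epsilon}{\theta}\cdot\frac KR\Big)^q\le e^{-2K}\frac KR .
\end{equation}

Let $\mathcal G$ be the event that $h_S$ is one-to-one on $S$ and $F(S)\le\theta K$, and put $s:=-\ln\nu(\mathcal G)$. We shall show that
\begin{equation}\label{eq:goal}
s\ge(1-\eta/2)\ln(1/\beta).
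\end{equation}
This suffices. By \eqref{eq:prune} and $\beta\ge e^{-K}$, the probability in the theorem is then at most $\beta^{1-\eta/2}(1+e^{-K}K/R)$. For large $K$ this is at most $\beta^{1-\eta}$, because $\ln(1/\beta)\ge K^2/(4R)$.

We may assume $s<\infty$. Let $\mu$ be $\nu$ conditioned on $\mathcal G$. Let $D_t$ be the divergence, in nats, of the $\mu$-law of $Z_t$ given $Z^{t-1}$ from the corresponding $\nu$-law, averaged under $\mu$. Since $Z^K$ determines the list, the chain rule gives $\sum_{t=1}^KD_t=s$.

\medskip\noindent\textit{Step 2: Default labels.}
Given $Z^t$, the \emph{default run} of $x\in V_t$ is the run of its tree in which exposed points are answered truthfully, $x$ is answered ``yes'', and all other points are answered ``no''. Let $n_t(j)$ be the number of $x\in V_t$ whose default run outputs $j$. Call step $t+1$ \emph{regular} if $X_{t+1}\in V_t$ and its tree makes no hit. In a regular step the tree follows its default run.

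Let $0\le t\le t_1:=\lfloor(1-\xi)K\rfloor$, and let $Z^t$ be in the support of $\mu$. At most $\theta K$ of the $K-t$ members not yet listed are exposed. So, under $\nu(\cdot\,|Z^t)$, we have $X_{t+1}\notin V_t$ with probability at most $\theta/\xi=\delta^2$, and otherwise $X_{t+1}$ is uniform on $V_t$. Given $X_{t+1}=x\in V_t$, a hit occurs with probability at most $2KT/N\le2\delta^2$. Thus step $t+1$ is irregular with probability at most $3\delta^2$, and for every $x\in V_t$,
\begin{equation}\label{eq:regular}
\frac{1-3\delta^2}{N}\le\nu(\text{step $t+1$ is regular},\,X_{t+1}=x\mid Z^t)\le\frac{1}{(1-\delta^2)N}.
\end{equation}

The event $\mathcal G$ depends only on $S$, so $Z_1,\dots,Z_t$ are exchangeable under $\mu$. The function $n_t$ does not depend on their order. Fix $1\le t\le t_1$ and put $\lambda:=t/R$. It follows that
\begin{equation}\label{eq:b}
b:=\frac RN\,\E_\mu[n_t(J_i)]\quad\text{is the same for all }i\le t.
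\end{equation}

\medskip\noindent\textit{Step 3: A large $b$ is costly at step $t+1$.}
Under $\mu$, the labels $J_1,\dots,J_t$ are distinct and $J_{t+1}$ avoids them. By \eqref{eq:regular}, under $\nu(\cdot\,|Z^t)$ the label $J_{t+1}$ equals one of them with probability at least $(1-\delta)\sum_{i\le t}n_t(J_i)/N$. Jensen's inequality and \eqref{eq:b} give
\begin{equation}\label{eq:I}
D_{t+1}\ge-\ln\big[1-(1-\delta)\lambda b\big].
\end{equation}

\medskip\noindent\textit{Step 4: A small $b$ is costly at step $t$.}
Put $\Delta:=\delta N/R$, so that $T\le\delta\Delta$, and define
\[
f(Z^t):=\frac{\mathbf 1\{J_t\notin\{J_1,\dots,J_{t-1}\}\}}{n_t(J_t)+\Delta}.
\]
Fix $Z^{t-1}$ in the support of $\mu$ and a label $j$. Let $C$ be the set of points of $V_{t-1}$ with default label $j$, and suppose that $v:=|C|>0$. For $x\in C$, let $u(x)\in[0,v]$ be the number of points of $C$ whose default run asks about $x$. Then $\sum_{x\in C}u(x)\le vT$.

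Suppose that step $t$ is regular and $X_t=x\in C$. This step exposes at most $T$ points, and $x$ is the only member among them. A point of $C$ keeps its default run if it stays unexposed and that run does not ask about $x$. Hence $n_t(j)\ge v-u(x)-T$, and
\[
f\le\frac1{v-u(x)+(1-\delta)\Delta}\le\frac1v+\frac{u(x)}{v(1-\delta)\Delta}.
\]
The second inequality follows by bounding a convex function of $u\in[0,v]$ by its chord. The sum of the right side over $x\in C$ is at most $1+T/((1-\delta)\Delta)\le1/(1-\delta)$.

There are $R-t+1$ unused labels, and $f\le1/\Delta$ in an irregular step. Using \eqref{eq:regular} and $1/R\le\delta^2$, we get
\[
\E_\nu[f\mid Z^{t-1}]\le\frac{R-t+1}{(1-\delta)(1-\delta^2)N}+\frac{3\delta^2}{\Delta}\le\frac RN(1-\lambda+6\delta).
\]
On the other hand, $\E_\mu[\ln f]\ge-\ln[(b+\delta)N/R]$ by Jensen's inequality. The Donsker--Varadhan inequality, applied given $Z^{t-1}$, now yields
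\begin{equation}\label{eq:II}
D_t\ge-\ln\big[(b+\delta)(1-\lambda+6\delta)\big].
\end{equation}

\medskip\noindent\textit{Step 5: Eliminating $b$.}
Since $1-\lambda\ge\xi$, we have $\ln(1-\lambda+6\delta)\le\ln[(1-\lambda)(1-\delta)]+6\xi+2\delta$. From \eqref{eq:I} and \eqref{eq:II},
\begin{align*}
\lambda D_t+(1-\lambda)D_{t+1}
&\ge-\lambda\ln[(b+\delta)(1-\lambda)(1-\delta)]-(1-\lambda)\ln[1-(1-\delta)\lambda b]-\lambda(6\xi+2\delta)\\
&\stackrel{(a)}{\ge}-\ln\big[(1-\lambda)(1+\lambda\delta(1-\delta))\big]-\lambda(6\xi+2\delta)\\
&\stackrel{(b)}{\ge}-(1-7\xi)\ln(1-\lambda),
\end{align*}
where (a) is the concavity of the logarithm, and (b) uses $3\delta\le\xi$ and $\lambda\le-\ln(1-\lambda)$. Sum over $1\le t\le t_1$. Each $D_t$ receives weight at most $t/R+1-(t-1)/R\le1+\delta^2$, so
\[
(1+\delta^2)s\ge(1-7\xi)\sum\nolimits_{t\le t_1}-\ln(1-t/R).
\]
By convexity, the terms of $\ln(1/\beta)$ missing from this sum total at most
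\[
\frac KR\sum_{t_1<t<K}-\ln(1-t/K)\le\frac KR\int_0^{\xi K}\ln\frac Ky\,dy=\frac{K^2}{R}\,\xi\ln\frac e\xi\le4\xi\ln\frac e\xi\cdot\ln\frac1\beta .
\]
For small $\xi$ this proves \eqref{eq:goal}.
\end{IEEEproof}

\medskip\noindent\textbf{Remark.}
Suppose that a data structure stores $a$ bits about $S$ and then evaluates a perfect hash function $S\to[R]$ with $T$ membership queries. A union bound over the stored strings gives $a\ge(1-\eta)\log(1/\beta)$ under the hypotheses of Theorem~\ref{thm:birthday}. In particular, as $K\to\infty$, minimal perfect hashing with $1\le T=o(N/K)$ needs $(\log e-o(1))K$ bits.

The theorem is sharp in two ways. Let $R$ be even and divide $N$. First, a fixed labelling with equal classes succeeds with probability at least $\beta$. Second, with $T=2N/R$ one can cut $U$ into $R/2$ blocks, give each block two labels, and read the whole block. This fails only if some block has three members, which has probability at most $K^3/R^2$. For $K=\lceil R^{0.6}\rceil$, the success probability tends to $1$ while $\beta\to0$.

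\medskip
For moments we need a version in which only half of the labels are small.

\begin{cor}\label{cor:half}
There is an absolute constant $\epsilon_0>0$ such that, if $1/\epsilon_0\le K\le2R$ and $RT\le\epsilon_0N$, then any $T$-query trees with positive integer labels satisfy
\[
\Pr[h_S\text{ is one-to-one on $S$, and at least $K/2$ members have labels in }[R]]\le e^{-K^2/(20R)}.
\]
\end{cor}
\begin{IEEEproof}
Choose $g:U\to\{R+1,\dots,3R\}$ uniformly at random, and replace every output above $R$ of the tree of $x$ by $g(x)$. On the stated event at most $K/2\le R$ members are relabelled. Since $1-y\ge4^{-y}$ on $[0,1/2]$, the labels on $S$ stay distinct with probability at least $2^{-K^2/(8R)}\ge e^{-0.09K^2/R}$. For each fixed $g$, apply Theorem~\ref{thm:birthday} with $3R$ labels and $\eta=1/10$. It bounds the probability of distinct labels by $e^{-0.15K(K-1)/R}\le e^{-0.14K^2/R}$. Dividing the two bounds gives the result.
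\end{IEEEproof}

\subsection{Labels Without Gaps}
A guessing function must give every point a label and must use every label. This turns the exponent $K^2/R$ into one of order $K$. The proof looks for two conflicting runs, in the spirit of the certificate arguments of Blum and Impagliazzo \cite{BI}.

\begin{proposition}\label{prop:bijection}
Let $\Omega\supseteq U$ have $m$ points, each with a $T$-query tree with labels in $[m]$. If $K\le2R$ and $RT\le10^{-4}N$, then
\[
\Pr[h_S:\Omega\to[m]\text{ is a bijection, and at least $K/2$ members have labels in }[R]]\le2^{-K}.
\]
\end{proposition}
\begin{IEEEproof}
We expose $S$ in rounds, and stop when all members are exposed or after $2K$ rounds. At the start of a round, let $d(y)$ be the output of the tree of $y\in\Omega$ when exposed points are answered truthfully and all others are answered ``no''. There are two kinds of round.
\begin{enumerate}
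\item If $d(y)=d(y')$ for some $y\ne y'$, run the trees of one such pair on $S$.
\item Otherwise $d$ is a bijection. Let $W$ be the set of unexposed points asked about in the runs that define $d$ on $d^{-1}([R])$, so that $|W|\le RT$. Draw a uniformly random unexposed member $X$, expose it, and run its tree. If its label $j$ is at most $R$, also run the tree of $d^{-1}(j)$.
\end{enumerate}
A \emph{surprise} is either a draw with $X\in W$, or a question about an unexposed point that is answered ``yes''. Let $Y$ be the number of surprises.

Suppose that the event in the proposition holds. A round of the first kind contains a surprise, since otherwise $h_S(y)=h_S(y')$. So does a round of the second kind with $j\le R$. Indeed, without a surprise $X\notin W$, so $y:=d^{-1}(j)$ differs from $X$ and its tree receives the answers that defined $d(y)$. This would give $h_S(y)=j=h_S(X)$.

At most $K$ rounds are of the second kind, so $Y\ge K$ if there are $2K$ rounds. Otherwise all members become exposed. A member with label in $[R]$ is then exposed either by a question, which is a surprise, or by a draw, whose round contains a surprise. Hence $2Y\ge K/2$. In both cases $Y\ge K/4$.

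There are at most $4KT\le N/2$ questions and at most $K$ draws, and every exposed point is asked about. So a question is a surprise with conditional probability at most $2K/N$. A draw is uniform on the unexposed points, so it is a surprise with conditional probability at most $2RT/N$. These bounds sum to at most $18KRT/N\le0.0018K$. Therefore $\E[256^Y]\le e^{255\cdot0.0018K}\le2^K$, and Markov's inequality gives $\Pr[Y\ge K/4]\le2^{-K}$.
\end{IEEEproof}

\section{Problem Statements and Known Results}\label{sec:problems}
From now on $|\X|\ge2$, $P$ has full support, $\rho>0$, $\alpha=1/(1+\rho)$ and $m=|\X|^n$. The letter $x$ denotes an element of $\X^n$, and $P_n$ is the product distribution. For a permutation $\pi$ of $\X^n$ and a positive function $\psi$, put
\[
\Lambda_\pi(\psi):=\frac1{n\rho}\log\sum\nolimits_xP_n(\pi(x))\,\psi(x)^\rho .
\]
This is the normalized cumulant of $\psi$ for the source relabelled by $\pi$.

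\subsection{Six Kinds of Solution}
Fix numbers of keys $M_n$ with $n\ell+3\le M_n=2^{o(n)}$. This is the range in which \cite{Kumar} proves the full equivalence. Each kind of solution is a function on $\X^n$ with an associated $\psi$.
\begin{itemize}
\item A \emph{length function} is an integer-valued $L$ with $\sum_x2^{-L(x)}\le1$. Here $\psi=2^L$.
\item A \emph{memoryless guessing distribution} is a positive distribution $\widehat P$. Here $\psi=1/\widehat P$. For integer $\rho$, the mean of $\psi^\rho$ is the factorial moment of \cite{Huleihel}.
\item A \emph{partition} gives each $x$ a key in $[M_n]$. Here $\psi(x)=A(x)$ is the number of sequences sharing that key.
\item A \emph{prefix code} gives each $x$ a binary codeword $C(x)$. Here $\psi=2^{|C|}$.
\item A \emph{guessing function} is a bijection $G:\X^n\to[m]$. Here $\psi=G$.
\item An \emph{ordered partition} gives each $x$ a key in $[M_n]$ and a position, the sequences of each key being numbered $1,2,\dots$ consecutively. Here $\psi$ is the position.
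\end{itemize}
Length functions and codes are identified in \cite{Kumar} through Kraft's theorem. We keep them apart because that step turns out to have a cost.

By \cite[Prop.~1]{Kumar}, if $\sum_x1/\psi(x)\le k$, then $\Lambda_\pi(\psi)\ge H_\alpha(P)-\frac1n\log k$. All six kinds have $k=2^{o(n)}$, so
\begin{equation}\label{eq:converse}
\Lambda_\pi(\psi)\ge H_\alpha(P)-o(1).
\end{equation}
We also use the variational formula (see \cite[Eq.~(72)]{Bunte})
\begin{equation}\label{eq:var}
H_\alpha(P)=\max_Q\big\{H(Q)-\tfrac1\rho D(Q\|P)\big\},
\end{equation}
whose maximizer is the escort distribution $Q\propto P^\alpha$. Finally, there are at most $(n+1)^{|\X|}$ types. The class of a type $Q$ has $2^{nH(Q)+O(\log n)}$ sequences, each of probability $2^{-n(H(Q)+D(Q\|P))}$ \cite{CK}.

The \emph{cost} of a family of solutions, one for each $n$ and $\pi$, is $\limsup_n\max_\pi\Lambda_\pi(\psi_\pi)$. The family is \emph{asymptotically optimal} if its cost is $H_\alpha(P)$.

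\subsection{Conversions}
An \emph{input} is a family of functions $O_\pi$ on $\X^n$, one for each $n$ and $\pi$. For $\sigma,\tau\in[0,\ell]$, a \emph{$(\sigma,\tau)$-conversion} of this input consists, for each $n$, of
\begin{enumerate}
\item an \emph{advice} string of at most $2^{n\sigma+o(n)}$ bits, which is an arbitrary function of $\pi$; and
\item a deterministic procedure that receives $x$ and the advice, reads $O_\pi$ adaptively at no more than $2^{n\tau+o(n)}$ points, and outputs a value for $x$.
\end{enumerate}
For every $\pi$, the values output must form a solution of the required kind. The cost of the conversion is the cost of this family of solutions. The procedure may depend on everything except $\pi$, and computation is free.

Relabelling changes none of the optimal values, and the conversions of \cite{Kumar} remain valid under it. Its role is to make the conversion use the solution that it is given. If $\pi$ were known, one could ignore the input and enumerate type classes \cite{Cover}.

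An input is \emph{coarse} if $O_\pi(x)=w_n(\pi(x))$ for a function $w_n$ with $2^{o(n)}$ values. The level sets of $w_n$ are called \emph{classes}, and $\kappa(x)$ denotes the size of the class of $\pi(x)$. One query at $x$ reveals $\kappa(x)$. A coarse input is \emph{faithful} if $P_n$ varies by a factor of at most $2^{o(n)}$ within each class.

The standard asymptotically optimal solutions are faithful inputs. These are the escort distribution $\widehat P_n\propto P_n^\alpha$ and Campbell's lengths $\lceil-\log\widehat P_n\rceil$. Every partition with $M_n$ keys gives a coarse input, and so does any fixed number of coarse inputs taken together.

For each class $W$ of a faithful input, the type $Q$ that occurs most often in $W$ satisfies
\begin{equation}\label{eq:faithful}
|W|\le2^{nH(Q)+o(n)}\quad\text{and}\quad P_n(W)\le2^{-nD(Q\|P)+o(n)},
\end{equation}
uniformly in $W$.

\subsection{Two Constructions}
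We remove randomness by the usual covering argument \cite{Mehlhorn,Newman}.

\begin{lemma}\label{lem:cover}
Suppose that a random object is good for each fixed $\pi$ with probability at least $p$. Then some list of $\lceil m^2/p\rceil$ objects contains a good one for every $\pi$. Thus $\log(1/p)+O(n)$ bits of advice specify a good object.
\end{lemma}
\begin{IEEEproof}
A list of independent samples fails for some $\pi$ with probability at most $m!\,e^{-m^2}<1$.
\end{IEEEproof}

In particular, if $R\ge2K$, a random map $\X^n\to[R]$ is one-to-one on a given $K$-set with probability at least $e^{-K^2/R}$, and Lemma~\ref{lem:cover} applies with this $p$.

The second construction sorts within random blocks. Ranking within a small set of candidates is also the idea behind the compressors of \cite{GS,TVZ}.

\begin{lemma}\label{lem:blocks}
Every coarse input has a $(0,\tau)$-conversion to a guessing function $G_0$ with
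\[
G_0(x)\le2^{o(n)}\big(\kappa(x)+2^{n(\ell-\tau)}\big)\quad\text{for all $x$ and $\pi$}.
\]
\end{lemma}
\begin{IEEEproof}
Let $B:=|\X|^{n-\lceil n\tau/\ell\rceil}$, and split $\X^n$ uniformly at random into $B$ numbered blocks of equal size. A given $K$-set meets a given block in $q$ or more points with probability at most $\binom Kq B^{-q}$. This is at most $2^{-q}$ when $q\ge6K/B$. There are at most $m^2$ pairs of a class and a block. So, with probability at least $1/2$, every set $\pi^{-1}(W)$ with $W$ a class meets every block in at most $6|W|/B+2n\ell+1$ points. By Lemma~\ref{lem:cover}, $O(n)$ bits of advice specify such a splitting.

Given $x$ in block $i\in[B]$, read the whole block and sort it by $\kappa$, breaking ties lexicographically. If $x$ comes $r$-th, output $G_0(x):=(r-1)B+i$. This defines a bijection onto $[m]$. Since there are $2^{o(n)}$ classes, $r\le2^{o(n)}(\kappa(x)/B+1)$.
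\end{IEEEproof}

\section{Optimal Conversions}\label{sec:exponents}
\subsection{From Lengths to Codewords}

\begin{theorem}\label{thm:code}
Let $\sigma,\tau\in[0,\ell]$.
\begin{enumerate}
\item[(a)] Every $(\sigma,\tau)$-conversion of a coarse input to a prefix code has cost at least $\Ec(\sigma,\tau)$.
\item[(b)] For every faithful input, some $(\sigma,\tau)$-conversion attains this cost.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\textit{Part (a):} We may assume that $w_n$ determines the type, since adding the type keeps the input coarse and only helps the conversion. Fix $Q$. By \eqref{eq:converse} and \eqref{eq:var}, the cost is at least $H(Q)-D(Q\|P)/\rho$. It remains to show that it is at least $r-D(Q\|P)/\rho$ whenever
\[
H(Q)<r<\min\{2H(Q)-\sigma,\ \ell-\tau\}.
\]
These inequalities force $0<H(Q)<\ell$. Take types $Q_n\to Q$. Let $S_0$ be a largest class of type $Q_n$, and let $W_0$ be a largest class overall. These differ for large $n$. Put $U:=S_0\cup W_0$ and $R:=\lceil2^{nr}\rceil$. Then
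\[
K:=|S_0|=2^{nH(Q)+o(n)},\qquad N:=|U|=2^{n\ell-o(n)}.
\]
For each $K$-subset $S$ of $U$, choose a permutation $\pi_S$ that maps $S$ onto $S_0$ and fixes every point outside $U$. The value $O_{\pi_S}(z)$ is determined by $z$ and by whether $z\in S$. Hence, for each fixed advice string, the procedure is a system of $T$-query trees with $T\le2^{n\tau+o(n)}$. Moreover, since $P_n(S_0)=2^{-nD(Q\|P)+o(n)}$ and $P_n$ is constant on $S_0$,
\begin{equation}\label{eq:halfcost}
\psi\ge R/2\text{ on at least half of }S\quad\Longrightarrow\quad\Lambda_{\pi_S}(\psi)\ge r-\tfrac1\rho D(Q\|P)-o(1).
\end{equation}

Regard a codeword $c$ as the integer with binary expansion $1c$. A label above $R$ then has $2^{|c|}>R/2$. We have $K\to\infty$, $K\le R$ and $RT/N\to0$, so Corollary~\ref{cor:half} applies for large $n$. By a union bound over the advice strings, the fraction of sets $S$ in which at least $K/2$ members get labels in $[R]$ is at most
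\[
2^{2^{n\sigma+o(n)}}e^{-K^2/(20R)}.
\]
This tends to $0$ because $2H(Q)-r>\sigma$. Every other $S$ satisfies the hypothesis of \eqref{eq:halfcost}.

\medskip\noindent\textit{Part (b):} A codeword begins with a fixed-length header of $o(n)$ bits naming the class $W$ of $\pi(x)$. It continues with a label whose length depends only on $W$. Write $|W|=K=2^{nr}$. We use the shorter of two labels.

The first is $G_0(x)$ from Lemma~\ref{lem:blocks}, which takes $n\max\{r,\ell-\tau\}+o(n)$ bits. The second is a hash value in $[R]$, where $R:=\lceil2\max\{K,K^22^{-n\sigma}\}\rceil$, which takes $n\max\{r,2r-\sigma\}+O(1)$ bits. By Lemma~\ref{lem:cover}, $O(2^{n\sigma}+n)$ bits of advice per class specify a hash function that is one-to-one on $\pi^{-1}(W)$.

The result is a prefix code with lengths at most $n\phi(r)+o(n)$, where $\phi(r):=\max\{r,\min\{2r-\sigma,\ell-\tau\}\}$. The function $\phi$ is nondecreasing and Lipschitz. Summing over the classes and using \eqref{eq:faithful}, the cost is at most $\max_Q\{\phi(H(Q))-D(Q\|P)/\rho\}=\Ec(\sigma,\tau)$.
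\end{IEEEproof}

\medskip\noindent\textbf{Remark.}
The minimax theorem and \eqref{eq:var} express the result through R\'enyi entropies, with $H_1:=H$:
\[
\Ec(\sigma,\tau)=\max\Big\{H_\alpha(P),\ \min_{0\le u\le1}\big[(1-u)(\ell-\tau)+u\big(2H_{1/(1+2u\rho)}(P)-\sigma\big)\big]\Big\}.
\]
If the escort distribution of order $1/(1+2\rho)$ has entropy at most $\ell/2$, then \eqref{eq:Ec} gives $\Ec(0,0)=2H_{1/(1+2\rho)}(P)$.

\subsection{From Lengths or Codewords to Guesses}

\begin{theorem}\label{thm:guess}
Let $\sigma,\tau\in[0,\ell]$.
\begin{enumerate}
\item[(a)] Every $(\sigma,\tau)$-conversion of a coarse input to a guessing function has cost at least $\Eg(\sigma,\tau)$.
\item[(b)] For every faithful input, some $(\sigma,\tau)$-conversion attains this cost.
\item[(c)] There is an asymptotically optimal family of prefix codes $C_\pi$, independent of $\sigma$ and $\tau$, whose least cost of $(\sigma,\tau)$-conversion to a guessing function is also $\Eg(\sigma,\tau)$.
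\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\textit{Part (a):} The cost is at least $H_\alpha(P)$ by \eqref{eq:converse}. We must show that it is at least $\ell-\tau-D(Q\|P)/\rho$ whenever $H(Q)\ge\sigma$. If $H(Q)\ge\ell-\tau$, this follows from \eqref{eq:var}. Otherwise, by moving $Q$ slightly towards the uniform distribution and using continuity, we may assume $\sigma<H(Q)<\ell-\tau$.

Take $r$ with $H(Q)<r<\ell-\tau$, and define $S_0$, $W_0$, $U$, $R$ and $\pi_S$ as in the proof of Theorem~\ref{thm:code}(a). Apply Proposition~\ref{prop:bijection} with $\Omega=\X^n$ to each advice string. The fraction of sets $S$ in which at least $K/2$ members are among the first $R$ guesses is at most
\begin{equation}\label{eq:union}
2^{2^{n\sigma+o(n)}}\,2^{-K}.
\end{equation}
This tends to $0$ because $H(Q)>\sigma$. Now use \eqref{eq:halfcost} and let $r\to\ell-\tau$.

\medskip\noindent\textit{Part (b):} Start from $G_0$ of Lemma~\ref{lem:blocks}. Let $I:=\{x:\kappa(x)\le2^{n\sigma}\}$, so that $|I|\le2^{n\sigma+o(n)}$. Give the points of $I$ the positions $1,\dots,|I|$ in increasing order of $\kappa$. Move the points outside $I$ that held these positions to the positions vacated by $I$. The advice lists these changes, of which there are at most $2|I|$.

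A point $x\in I$ now has position at most $2^{o(n)}\kappa(x)$. A displaced point has $\kappa(x)>2^{n\sigma}$ and position at most $2^{o(n)}(2^{n\sigma}+2^{n(\ell-\tau)})$. The resulting guessing function therefore satisfies
\[
G(x)\le2^{o(n)}\Big(\kappa(x)+2^{n(\ell-\tau)}\,\mathbf 1\{\kappa(x)>2^{n\sigma}\}\Big).
\]
By \eqref{eq:var} and \eqref{eq:faithful}, the mean of $\kappa^\rho$ is at most $2^{n\rho H_\alpha(P)+o(n)}$. By \eqref{eq:faithful} and compactness, $\kappa>2^{n\sigma}$ has probability at most $2^{-ne(\sigma)+o(n)}$. Hence the cost is at most $\Eg(\sigma,\tau)$.

\medskip\noindent\textit{Part (c):} Take the type classes as classes, and fix a largest one $W_0$. The codeword $C_\pi(x)$ begins with a fixed-length header naming the class $W$ of $\pi(x)$. If $W=W_0$, it continues with $x$ itself. For every other $W$, Lemma~\ref{lem:cover} supplies a list of $\lceil m^2e^{|W|/8}\rceil$ maps $\X^n\to[8|W|]$. The codeword continues with the value at $x$, written in fixed length, of the first map in this list that is one-to-one on $\pi^{-1}(W)$.

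In both cases $|C_\pi(x)|\le\log\kappa(x)+O(\log n)$, so the family is asymptotically optimal. The header reveals the type, so part (b) gives a conversion of cost $\Eg(\sigma,\tau)$.

For the lower bound, repeat part (a). Under $\pi_S$, the maps chosen for the classes other than $S_0$ and $W_0$ do not depend on $S$. Once the map for $S_0$ is fixed, $C_{\pi_S}(z)$ is determined by $z$ and by whether $z\in S$. So we take the union bound over this map as well as over the advice. This multiplies \eqref{eq:union} by $\lceil m^2e^{K/8}\rceil$, and the product still tends to $0$.
\end{IEEEproof}

\section{Operational Connection Among the Problems}\label{sec:connection}
Theorem~\ref{thm:guess} tells us exactly how far the sorting conversion of \cite{HS,Kumar} can be improved.

\begin{cor}
A faithful input has an asymptotically optimal $(\sigma,\tau)$-conversion to a guessing function if and only if
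\[
\tau+\tfrac1\rho\,e(\sigma)\ge\ell-H_\alpha(P).
\]
For $\sigma=0$, the condition is $\tau\ge\ell-H_\alpha(P)$.
\end{cor}

At the other extreme, $\Eg(0,0)=\ell$. Thus, with subexponential resources, Campbell's lengths give the same guessing exponent as a fixed order that ignores the source.

Say that one kind of solution \emph{yields} another if every asymptotically optimal family of the first kind, taken as an input, has an asymptotically optimal $(0,0)$-conversion to the second. This relation is transitive, because composing conversions multiplies the numbers of queries and adds the lengths of the advice. Assign levels as follows.
\begin{center}
\begin{tabular}{cl}
Level & Kinds of solution\\ \hline
3 & guessing function, ordered partition\\
2 & prefix code\\
1 & length function, memoryless guessing distribution, partition
\end{tabular}
\end{center}

\begin{theorem}\label{thm:levels}
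Let $P$ be non-uniform with full support, let $\rho>0$, and let $n\ell+3\le M_n=2^{o(n)}$. One kind of solution yields another if and only if its level is at least that of the other.
\end{theorem}
\begin{IEEEproof}
We first give the conversions. Each makes one query and increases $\psi$ by a factor of at most $2^{o(n)}$.

\textit{Within level 1.} Given $L$, put $L':=\min\{L,\lceil n\ell\rceil\}$ and $Z:=\sum_x2^{-L'(x)}\le2$. The number $Z$ takes $O(n)$ bits of advice, and $\widehat P:=2^{-L'}/Z$ satisfies $1/\widehat P\le2\cdot2^L$. Using $L'(x)$ as the key gives a partition with $A\le2^{L'}\le2^L$. Conversely, a distribution gives the lengths $\lceil-\log\widehat P\rceil$. A partition gives the lengths $\lceil\log(M_nA)\rceil$, with the sizes of its cells as advice.

\textit{Within level 3.} A guessing function is an ordered partition that uses one key. Given an ordered partition, store the sizes of its cells. Output the lexicographic rank of the pair (position, key) among the pairs that occur. This rank is at most $M_n$ times the position.

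\textit{Downwards.} Given $G$, write $\lfloor\log G(x)\rfloor$ in a fixed-length header of $O(\log n)$ bits, followed by the binary digits of $G(x)$. This is a prefix code. The lengths of a prefix code form a length function.

It remains, by transitivity, to show that length functions do not yield prefix codes and that prefix codes do not yield guessing functions. The escort distribution $Q$ in \eqref{eq:var} has $0<H(Q)<\ell$, so $\min\{2H(Q),\ell\}>H(Q)$. Hence $\Ec(0,0)>H_\alpha(P)$, and Theorem~\ref{thm:code}(a), applied to Campbell's lengths, proves the first claim. The second follows from Theorem~\ref{thm:guess}(c), since $\Eg(0,0)=\ell>H_\alpha(P)$.
\end{IEEEproof}

For example, let $P=(0.99,0.01)$ and $\rho=1$. With unlimited resources, all six kinds attain $H_{1/2}(P)\approx0.262$. From Campbell's lengths with subexponential resources, the best costs at levels 1, 2 and 3 are approximately $0.262$, $0.756$ and $1$.

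\section{Summary and Concluding Remarks}\label{sec:summary}
We measured the equivalence of Kumar et al.\ by the queries and storage that its conversions need, and found the exact trade-offs for producing codewords and guesses. At level 1, many sequences may share a value, and a single query suffices. Codewords must be distinct, which brings in the birthday bound of Theorem~\ref{thm:birthday}. Guessing positions must also leave no gaps, which brings in the stronger bound of Proposition~\ref{prop:bijection}.

The lower bounds concern conversions that evaluate the given solution at sequences of their choice and work under relabelling. They do not assert that any of the problems is hard for an explicitly known product source. Two extensions remain open. (a) \emph{Exponentially many keys}: a partition is then no longer a coarse input, and we do not know the exact cost of ordering its cells. (b) \emph{Richer access}: we have not treated inputs that come with a decoder or with a sampler that can be run on chosen seeds.

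\end{document}
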